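\documentclass[10pt]{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic,hyperref}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\nbr}[1]{\left\|#1\right\|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\tail}{tail}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{A Short Proof for Communication Efficient Distributed Kernel PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel PCA on data spread over $s$ machines can be solved to high accuracy while moving very little of the data. Balcan, Liang, Song, Woodruff and Xie showed that $\tilde O(s\rho k/\epsilon+sk^2/\epsilon^3)$ words suffice for a rank-$k$ solution with relative error $\epsilon$, where $\rho$ is the sparsity of a data point. Their theorem covers polynomial kernels and, up to an additive error, shift-invariant kernels. How much machinery does it need?

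We give a short, self-contained proof based on the Sherman--Morrison formula and Markov's inequality. A single sampling routine is run by each worker and then once more by the master. The argument applies to every positive semidefinite kernel, incurs no additive error, and uses two rounds and $O(s\rho k/\epsilon+sk^2/\epsilon^2)$ words.
\end{abstract}

\section{Introduction}\label{sec:intro}

Kernel Principal Component Analysis looks for the $k$-dimensional subspace that best fits a dataset after a nonlinear feature map has been applied. The feature space may have infinite dimension, so a direction in it is usually described as a combination of data points. When the data sits on many machines, sharing a direction means sharing those points. One therefore wants a few points whose span contains a good solution, and one has to find them without gathering the data.

Balcan, Liang, Song, Woodruff and Xie~\cite{BLSWX} proved that this can be done with communication independent of the number of points and of the dimension of the feature space. Their algorithm has four stages and is analyzed through eight lemmas. These rest on the guarantees of \textsc{TensorSketch}, random Fourier features, subspace embeddings, leverage score approximation, leverage score sampling, adaptive sampling and sketched PCA. Can the same guarantees be proved from first principles?

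In this paper we do so with a different and smaller algorithm. Each worker thins its data to a weighted subset, and the master thins the union of these subsets by the same rule. The rule tosses one coin per point, with a bias chosen so that \emph{the inverse of the regularized covariance does not increase in expectation}. Checking this takes one rank-one update. The property survives merging and repeated thinning, and it bounds the PCA error directly.

The proof never looks at the type of kernel. It also removes the additive error, the logarithmic factors, and a factor $1/\epsilon$ from the second term of the communication. The first round alone solves kernel column subset selection with $O(k/\epsilon)$ points. The price is local computation, which the theorem of~\cite{BLSWX} does not address: our workers take time cubic in the size of their own data, whereas sketching avoids forming the local kernel matrix. We have not optimized constants.

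{\bf Outline} Sections~\ref{sec:related} and~\ref{sec:background} cover earlier work and notation. Section~\ref{sec:overview} explains the plan and states the theorem. The whole proof is in Section~\ref{sec:main}.

\section{Related Work}\label{sec:related}

Selecting columns locally and selecting again at the master is an established design. Boutsidis, Woodruff and Zhong~\cite{BWZ} use it for linear PCA, together with adaptive sampling and a form of the barrier method of~\cite{BSS}. For kernels, the closest algorithm is DISQUEAK of Calandriello, Lazaric and Valko~\cite{CLV}, which merges and resamples weighted subsets. It takes a common regularization parameter as input, and its subset sizes carry a factor $\log n$.

Ridge leverage scores were introduced for kernels by Alaoui and Mahoney~\cite{AM}. Tying the regularizer to the rank-$k$ error, and the resulting bound on the sum of the scores, are due to Cohen, Musco and Musco~\cite{CMM}. Musco and Musco~\cite{MM} show that $\tilde O(k/\epsilon)$ points sampled by these scores suffice for PCA with any kernel on one machine. These works suggest another route to the distributed theorem, through two-sided spectral approximation of the covariance. That route needs a matrix concentration inequality or the barrier method. Ours needs neither, since it uses only first moments. Randomly pivoted Cholesky also finds nearly the optimal number of points, by a recent analysis of Epperly~\cite{Epp}, but its direct distributed implementation spends a round on every pivot.

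The idea of controlling an expected inverse comes from volume sampling. Derezi\'nski and Warmuth~\cite{DW} delete columns one at a time and follow the expected inverse by the Sherman--Morrison formula. Cohen, Musco and Pachocki~\cite{CMP} use a related calculation for online sampling. Determinantal reweighting makes the inverse exactly unbiased~\cite{DM}, and Derezi\'nski, Bartan, Pilanci and Mahoney~\cite{DBPM} combine it with ridge leverage scores. Our thinning rule is a coin-by-coin variant of that construction. What we add is the form of Lemma~\ref{lem:inverse}, which holds simultaneously for every larger regularizer, and the observation that this is all the distributed problem requires.

\section{Backgrounds}\label{sec:background}

Worker $i\in\{1,\dots,s\}$ holds $A^i\in\RR^{d\times n_i}$, and $A=[A^1,\dots,A^s]$ has $n$ columns. The partition is arbitrary. In one round, the workers write to a master and the master replies. A word holds a real number or an index.

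As in~\cite{BLSWX}, transmitted data points are charged $O(\rho)$ words each. Precisely, $\rho$ is a bound on the average number of nonzero entries of the points transmitted. The largest number of nonzeros in a column of $A$, which is at most $d$, is always such a bound. Appendix~\ref{sec:remarks} shows that the ``average'' in~\cite{BLSWX} has to be read in this way too.

{\bf Kernels.} Let $\kappa(x,y)=\langle\phi(x),\phi(y)\rangle$ be any positive semidefinite kernel, with feature space $\Hcal$. The matrix $\phi(A)$ has the feature vectors of the data as its columns. The analysis takes place in their span, so all matrices are finite. We write $\nbr{\cdot}$ for the Frobenius norm, $\dagger$ for the pseudoinverse, and $\preceq$ for the semidefinite order on symmetric matrices.

{\bf Kernel PCA.} Let $[B]_k$ be the SVD of $B$ truncated to its $k$ largest singular values. Put
\[
\tail(B)=\nbr{B-[B]_k}^2=\min_{\Pi}\tr\big((I-\Pi)BB^\top\big),\qquad \OPT=\tail(\phi(A)),
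\]
where $\Pi$ ranges over orthogonal projections of rank at most $k$.

\begin{definition}[\cite{BLSWX}]
We call $L\in\Hcal^k$ a rank-$k$ $(1+\epsilon,\Delta)$-approximation if $L^\top L=I_k$ and
$\nbr{\phi(A)-LL^\top\phi(A)}^2\le(1+\epsilon)\OPT+\Delta$.
\end{definition}

It is enough to find $L$ with at most $k$ orthonormal columns. Completing it to $k$ columns by a rule fixed in advance costs no communication and cannot increase the error.

{\bf Ridge Leverage Scores.} For $\lambda\ge0$ and a vector $b\ne0$ with $bb^\top\preceq C$, define
\[
\ell_\lambda(b,C)=b^\top(\lambda I+C)^\dagger b .
\]
Since $b$ lies in the range of $C$, diagonalizing $C$ shows that $\ell_\lambda$ is positive, continuous and strictly decreasing on $\lambda\ge0$. It is at most $1$, because $x=C^\dagger b$ gives $\ell_0^2=(b^\top x)^2\le x^\top Cx=\ell_0$.

We also use the fact that inversion reverses the order of positive definite matrices, and the Sherman--Morrison formula: for $M\succ0$, $u=b^\top M^{-1}b$ and a real number $c$ with $cu\neq1$,
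\begin{equation}\label{eq:sm}
(M-c\,bb^\top)^{-1}=M^{-1}+\frac{c}{1-cu}\,M^{-1}bb^\top M^{-1}.
\end{equation}

\section{Overview}\label{sec:overview}

We look for a set $Y$ of $O(k/\epsilon)$ data points such that the span of $\phi(Y)$ nearly contains $[\phi(A)]_k$, and then solve the problem exactly inside that span.

{\bf Challenges.} There are two obstacles to finding $Y$.

{\bf I.} A worker must discard most of its points while knowing neither $\OPT$ nor the data of the other workers.

{\bf II.} The union of the local selections is $s$ times too large to be sent back to every worker.

{\bf Algorithm.} One routine, which replaces a matrix $B$ by a few rescaled columns $B'$, deals with both.

{\bf I.} The routine guarantees $\EE(D+B'B'^\top)^{-1}\preceq(D+BB^\top)^{-1}$ for every sufficiently large $D$, without being told $D$. The analysis can therefore put the global regularizer and all the other workers' data into $D$.

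{\bf II.} The routine also guarantees $\EE B'B'^\top\preceq2BB^\top$. So the union has expected rank-$k$ error at most $2\,\OPT$, and the master can afford to run the routine again.

{\bf Main Theoretical Results.} We prove the following.

\begin{theorem}\label{thm:main}
For every positive semidefinite kernel, every $k\ge1$ and every $\epsilon\in(0,1]$, with probability at least $0.99$ Algorithm~\ref{alg:main} gives all workers the same rank-$k$ $(1+\epsilon,0)$-approximation $L$. It uses two rounds, and on every run it transmits $O(sk/\epsilon)$ data points and $O(sk^2/\epsilon^2)$ other words. The communication is thus
\[
O\Big(\frac{s\rho k}{\epsilon}+\frac{sk^2}{\epsilon^2}\Big)\ \text{words}.
\]
\end{theorem}

A $(1+\epsilon,0)$-approximation is a $(1+\epsilon,\Delta)$-approximation for every $\Delta\ge0$. Hence this gives both the polynomial and the shift-invariant guarantee of \cite[Theorem~1]{BLSWX}, within the communication stated there.

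\section{Distributed Kernel Principal Component Analysis}\label{sec:main}

Throughout, fix
\[
\delta=\frac1{300},\qquad r=\frac{2k}{\delta^2\epsilon}=O(k/\epsilon).
\]
We use Markov's inequality in the form $\Pr[X>a/\delta]\le\delta$ whenever $X\ge0$ and $\EE X\le a$. This is valid also for $a=0$.

\subsection{Thinning a Matrix}

Algorithm~\ref{alg:thin} visits the columns in turn, and either deletes a column or scales it up. The chance of survival is the column's initial score plus its current score, capped at $1$. The second term protects a column that earlier deletions have made important.

\begin{algorithm}[ht]
\caption{Thinning: $B'=\textbf{Thin}(B)$}\label{alg:thin}
\begin{algorithmic}[1]
\STATE Let $b_1,\dots,b_m$ be the nonzero columns of $B$. Set $\lambda=\tail(B)/r$ and $C_0=BB^\top$.
\FOR{$j=1,\dots,m$}
\STATE Set $p_j=\ell_\lambda(b_j,C_0)$ and $t_j=\ell_\lambda(b_j,C_{j-1})$.
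\STATE With probability $q_j=\min\{1,p_j+t_j\}$ set $w_j=1/p_j$; otherwise set $w_j=0$.
\STATE Set $C_j=C_{j-1}-(1-w_j)\,b_jb_j^\top$.
\ENDFOR
\STATE Return the matrix $B'$ with columns $\sqrt{w_j}\,b_j$ for those $j$ with $w_j>0$.
\end{algorithmic}
\end{algorithm}

Note that $C_j=\sum_{l\le j}w_lb_lb_l^\top+\sum_{l>j}b_lb_l^\top$. In particular $C_m=B'B'^\top$. Also, both $C_0$ and $C_{j-1}$ dominate $b_jb_j^\top$, so $p_j,t_j\in(0,1]$.

\begin{lemma}\label{lem:inverse}
For every fixed $D\succ\lambda I$ and every $0\le j\le m$, we have $\EE\,(D+C_j)^{-1}\preceq(D+C_0)^{-1}$. In particular,
\[
\EE\,(D+B'B'^\top)^{-1}\preceq(D+BB^\top)^{-1}.
\]
\end{lemma}

\begin{proof}
Condition on the first $j-1$ coins, and drop the index $j$ from $b,p,t,q,w$. Let $M=D+C_{j-1}$ and $u=b^\top M^{-1}b$. Since $D\succeq\eta I$ for some $\eta>\lambda$, we have $u\le\ell_\eta(b,C_{j-1})<t\le1$. By~\eqref{eq:sm} with $c=1-w$, the difference $(D+C_j)^{-1}-M^{-1}$ is the positive semidefinite matrix $M^{-1}bb^\top M^{-1}$ times a random scalar with mean
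\begin{equation}\label{eq:mean}
\frac{1-q}{1-u}-\frac{q\,(1-p)}{p+(1-p)u}.
\end{equation}
The number $p+(1-p)u$ is at most $1$ and at most $p+t$. Therefore
\[
q\ge p+(1-p)u,\qquad\text{or equivalently}\qquad 1-q\le(1-p)(1-u).
\]
So the first fraction in~\eqref{eq:mean} is at most $1-p$ and the second is at least $1-p$. The conditional expectation of $(D+C_j)^{-1}$ is thus $\preceq(D+C_{j-1})^{-1}$, and induction on $j$ finishes the proof.
\end{proof}

The same inequality shows that the current scores stay small on average, so few columns survive.

\begin{lemma}\label{lem:size}
We have $\EE\,B'B'^\top\preceq2BB^\top$, and the expected number of columns of $B'$ is at most $2(k+r)$.
\end{lemma}

\begin{proof}
For $\eta>\lambda$, Lemma~\ref{lem:inverse} with $D=\eta I$ gives $\EE\,\ell_\eta(b_j,C_{j-1})\le\ell_\eta(b_j,C_0)$. The expectation is a finite sum, so letting $\eta\downarrow\lambda$ gives $\EE\,t_j\le p_j$. Hence column $j$ survives with probability at most $2p_j$, and $\EE\,w_j\le2$. This proves the first claim. For the second, let $\sigma_1\ge\sigma_2\ge\cdots$ be the nonzero singular values of $B$. Then
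\[
\sum_jp_j=\tr\big((\lambda I+C_0)^\dagger C_0\big)=\sum_i\frac{\sigma_i^2}{\lambda+\sigma_i^2}\le k+r .
\]
Indeed, the terms with $i\le k$ are at most $1$ each. If there are further terms, then $\lambda>0$ and they sum to at most $\tail(B)/\lambda=r$.
\end{proof}

\subsection{Sampling Representative Points}

The first round of Algorithm~\ref{alg:main} thins at the workers and then at the master. Every step needs only kernel evaluations (see Appendix~\ref{sec:remarks}). Until Section~\ref{sec:overall} we analyze the algorithm without its cutoff. Let $P=QQ^\top$ be the projection onto the span of $\phi(Y)$, and let $F=[\phi(A)]_k$.

\begin{algorithm}[ht]
\caption{Kernel PCA in two rounds}\label{alg:main}
\begin{algorithmic}[1]
\STATE Worker $i$: compute $B^i=\textbf{Thin}(\phi(A^i))$ with independent coins, and send the surviving data points and their weights to the master.
\STATE Master: form $B=[B^1,\dots,B^s]$, compute $B'=\textbf{Thin}(B)$, and send the surviving data points $Y$ to all workers.
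\STATE Worker $i$: compute an orthonormal basis $Q$ of the span of $\phi(Y)$ by a common deterministic rule, and send $G^i=Q^\top\phi(A^i)\phi(A^i)^\top Q$ to the master.
\STATE Master: send to all workers the matrix $W$ of the top $k$ orthonormal eigenvectors of $G=\sum_iG^i$ (all of them if there are fewer than $k$). The output is $L=QW$.
\end{algorithmic}
\emph{Cutoff:} the master halts the run, which then fails, if the number of points transmitted in steps 1 and 2 is about to exceed $4s(k+r)/\delta$.
\end{algorithm}

\begin{lemma}\label{lem:span}
With probability at least $1-2\delta$, we have $\nbr{(I-P)F}^2\le\epsilon\,\OPT$.
\end{lemma}

\begin{proof}
Let $C=\phi(A)\phi(A)^\top$ and $\mu_0=2\,\OPT/(\delta r)$, and fix any $\mu>\mu_0$.

\emph{The workers.} Worker $i$ uses the regularizer $\tail(\phi(A^i))/r\le\OPT/r<\mu$. Replace $\phi(A^i)$ by $B^i$ for $i=1,\dots,s$ in turn. At step $i$, condition on $B^1,\dots,B^{i-1}$ and apply Lemma~\ref{lem:inverse} with
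\[
D=\mu I+\sum_{l<i}B^l(B^l)^\top+\sum_{l>i}\phi(A^l)\phi(A^l)^\top .
\]
Chaining these $s$ inequalities gives
\begin{equation}\label{eq:workers}
\EE\,(\mu I+BB^\top)^{-1}\preceq(\mu I+C)^{-1}.
\end{equation}

\emph{The master.} Let $\Pi$ be an optimal projection for $\phi(A)$. Summing Lemma~\ref{lem:size} over the workers gives $\EE\,BB^\top\preceq2C$, so
\[
\EE\,\tail(B)\le\EE\,\tr\big((I-\Pi)BB^\top\big)\le2\,\OPT .
\]
Hence the event $\mathcal E=\{\tail(B)/r\le\mu_0\}$ has probability at least $1-\delta$. It depends only on $B$, and on it the master's regularizer is less than $\mu$. Conditioning on $B$, applying Lemma~\ref{lem:inverse} with $D=\mu I$, and then using~\eqref{eq:workers}, we get
\begin{equation}\label{eq:master}
\EE\big[\mathbf 1_{\mathcal E}\,(\mu I+B'B'^\top)^{-1}\big]\preceq\EE\big[\mathbf 1_{\mathcal E}\,(\mu I+BB^\top)^{-1}\big]\preceq(\mu I+C)^{-1}.
\end{equation}

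\emph{The error.} Since $I-P$ projects onto the null space of $B'B'^\top$, we have $I-P\preceq\mu(\mu I+B'B'^\top)^{-1}$. Writing $\sigma_i$ for the singular values of $\phi(A)$, we obtain from~\eqref{eq:master}
\[
\EE\big[\mathbf 1_{\mathcal E}\nbr{(I-P)F}^2\big]\le\mu\tr\big(F^\top(\mu I+C)^{-1}F\big)=\mu\sum_{i\le k}\frac{\sigma_i^2}{\mu+\sigma_i^2}\le k\mu .
\]
The left side does not depend on $\mu$, so it is at most $k\mu_0=\delta\epsilon\,\OPT$. By Markov's inequality, the probability that $\mathcal E$ holds and $\nbr{(I-P)F}^2>\epsilon\,\OPT$ is at most $\delta$. Adding the probability that $\mathcal E$ fails proves the lemma.
\end{proof}

\subsection{Computing an Approximation}

The matrices $G^i$ have at most $|Y|^2$ entries, so they can be sent exactly and no sketch is needed. The error bound is the usual Pythagorean argument for column subset selection (see, e.g.,~\cite{BDM}).

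\begin{lemma}\label{lem:solve}
The output satisfies $\nbr{\phi(A)-LL^\top\phi(A)}^2\le\OPT+\nbr{(I-P)F}^2$.
\end{lemma}

\begin{proof}
If $Z$ has orthonormal columns, projecting $\phi(A)$ onto the range of $QZ$ leaves squared error $\nbr{\phi(A)}^2-\tr(Z^\top GZ)$. Among such $Z$ with at most $k$ columns, this is smallest for $Z=W$. So $L$ spans a best subspace of dimension at most $k$ within the span of $\phi(Y)$. The range of $PF$ is one of the competing subspaces, and therefore
\[
\nbr{\phi(A)-LL^\top\phi(A)}^2\le\nbr{\phi(A)-PF}^2=\nbr{\phi(A)-F}^2+\nbr{(I-P)F}^2 .
\]
The cross term vanishes because $(\phi(A)-F)F^\top=0$.
\end{proof}

\subsection{Overall Algorithm}\label{sec:overall}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:size}, steps 1 and 2 each transmit at most $2s(k+r)$ points in expectation. So the cutoff is triggered with probability at most $\delta$. By Lemmas~\ref{lem:span} and~\ref{lem:solve} and a union bound, with probability at least $1-3\delta=0.99$ the algorithm finishes with error at most $(1+\epsilon)\OPT$.

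Because of the cutoff, steps 1 and 2 always transmit $O(sk/\epsilon)$ points, each with at most one weight. If step 3 is reached, then $s|Y|\le4s(k+r)/\delta$, so $|Y|=O(k/\epsilon)$. Steps 3 and 4 then use at most $s|Y|^2+sk|Y|=O(sk^2/\epsilon^2)$ words.
\end{proof}

\section{Conclusion}

The communication bound for distributed kernel PCA follows from two first-moment properties of one sampling rule: the regularized inverse covariance does not grow, and the covariance at most doubles. The first passes unchanged through the workers and the master and bounds the error. The second lets the master choose its own regularizer. Neither depends on the kernel.

\appendix

\section{Remarks on the Kernel Trick and on Sparsity}\label{sec:remarks}

{\bf Using only kernel evaluations.} The numbers $\lambda,p_j,t_j$ in Algorithm~\ref{alg:thin} are unchanged by an isometry of the column space of $B$. A party that holds the points and weights behind $B$ can compute $K=B^\top B$ from the kernel, and can run the algorithm on the columns of $K^{1/2}$ instead. For step 3 of Algorithm~\ref{alg:main}, write the kernel matrix of $Y$ as $V\Lambda V^\top$, keeping only the positive eigenvalues, and take $Q=\phi(Y)V\Lambda^{-1/2}$. Then $Q^\top\phi(A^i)=\Lambda^{-1/2}V^\top\phi(Y)^\top\phi(A^i)$ is computed from kernel values. The output $L=\phi(Y)V\Lambda^{-1/2}W$ is represented by $O(k/\epsilon)$ data points and a coefficient matrix, which is the format used in~\cite{BLSWX}.

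{\bf The meaning of $\rho$.} In~\cite{BLSWX}, $\rho$ is described as the average number of nonzeros per point. The communication bound would be false if this were taken to be the mean over all of an arbitrary dataset. Take the linear kernel, $k=1$, $s=2$ and constant $\epsilon$. Give one worker a vector $x$ with $d$ nonzero entries, and give the other $d-1$ zero vectors. The mean sparsity is $1$ and $\OPT=0$, so $L$ must be $\pm x/\nbr{x}$. Any algorithm that represents $L$ by transmitted data points, including that of~\cite{BLSWX}, must send $x$, at a cost of $d$ words. The average therefore has to refer to the transmitted points. The two readings give the same bound when every point has at most a constant times the mean number of nonzeros.

\end{document}
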